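# Concordance after binarization: minimax rates for the C-index in the high-dimensional Cox model with cut-points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binacox of Bussy, Alaya, Jannot and Guilloux is analysed in Kullback–Leibler divergence, but its predictions are judged by the C-index. A prediction error of order $K^\star\log p/n$, for $K^\star$ cut-points among $p$ features, suggests a loss of concordance of order $\sqrt{K^\star\log p/n}$. We determine how far this can be improved. It is optimal when the jumps lie just below the detection threshold. For detectable jumps of size $b$ and well-conditioned Gaussian copula features, the minimax loss is of exact order $n^{-1/2}+\sqrt{K^\star}/(nb)$. The first term depends on neither $K^\star$ nor $p$. For independent features and $K^\star\gtrsim\log n$, we also find the local minimax rate at every score. It equals $\varepsilon=\sqrt{K^\star/n}$ times the probability that the scores of two patients differ by at most $\varepsilon$. The rate therefore depends on the arithmetic of the log hazard ratios, and checklists are least favourable. The main tool is a Littlewood–Offord type inequality for the pairs that an additive perturbation can reverse.

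*Keywords.* C-index; Cox model; Cut-point; Littlewood–Offord problem; Minimax lower bound; Ranking

## 1 Introduction

A prognostic score is often used to decide which of two patients is more urgent. Many clinical scores add a few points for each measurement that crosses a threshold. Patients with quite different profiles then receive equal totals. If the true risk is close to such a score, many pairs are nearly tied, and a small estimation error can reverse them. This paper measures the resulting loss.

**The ranking problem.** Bussy et al. (2018) estimate multiple cut-points per feature in a high-dimensional Cox model. Their Theorem 1 states a bound of order $K^\star\log(p+d)/n$ for an empirical Kullback–Leibler divergence, where $d$ counts the candidate cut-points. Their comparisons of risk prediction use the C-index, for which they give no theory. The two criteria can behave differently: rescaling a score changes only the first (see Chen, Wang and Wang, 2026).

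General ranking theory bounds the excess risk by the square root of a complexity divided by $n$ (Clémençon et al., 2008), or by the square root of a surrogate risk (Agarwal, 2014). Faster rates are known under low-noise conditions; see these papers, Clémençon and Robbiano (2011), and Ridgway et al. (2014) for sparse linear scores. Such conditions do not hold uniformly over cut-point models, where a fixed fraction of pairs can have an arbitrarily small nonzero gap. We know of no earlier minimax rate for concordance in these models.

**General framework.** We observe $n$ independent copies of $(X,Z,\Delta)$, where $X\in[0,1]^p$, $Z=T\wedge C$ and $\Delta=\mathbf 1(T\le C)$. The event time $T$ and the censoring time $C$ are independent given $X$. The hazard of $T$ is $\lambda_0(t)e^{f^\star(X)}$, with an unknown locally integrable baseline. We write $\Lambda_0(t)=\int_0^t\lambda_0$.

**Main contribution.** We prove a comparison inequality between concordance and quadratic error, and matching upper and lower bounds on the global and local minimax risks. The constants do not depend on $\|f^\star\|_\infty$, and $K^\star$ may be of order $n/\log(np)$. The proofs do not use the oracle inequalities of Bussy et al.

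Several ideas are borrowed. Bounds on the probability of a tie go back to Littlewood and Offord (1943) and Erdős (1945), and we use the Fourier method of Esseen (1968). Our use of nonnegative Fourier transforms is inspired by work on lattice Gaussians (Banaszczyk, 1993; Regev and Stephens-Davidowitz, 2017). The analysis of the estimator combines local counting (Le Cam, 1973), the likelihood argument of Barron and Cover (1991) and Zhang (2006), and the Hellinger process (van de Geer, 1995).

**Organization of the paper.** Section 2 defines the model, the loss and the estimator. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

**Notation.** A number $M\ge2$ is fixed throughout. The positive constants $c,A$, and those implied by $\lesssim$ and $\asymp$, depend only on $M$. A function $g$ is *additive* if $g(x)=\sum_jg_j(x_j)$ with square-integrable components. We write $\|g\|^2=\operatorname{Var}g(X)$, $\operatorname{osc}g=\sup g-\inf g$, and $|z|$ for the Euclidean norm. With $(X',T')$ an independent copy of $(X,T)$, put
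$$D_g=g(X)-g(X'),\qquad Q_g(t)=\mathbb P(|D_g|\le t).$$

## 2 Model and method

### 2.1 Cox model with cut-points

For $b\in(0,1]$, let $\mathcal S(M,b)$ consist of the step functions
$$x\mapsto\sum_{k=1}^Ka_k\mathbf 1(x>\mu_k),\qquad K\ge1,\quad b/M\le|a_k|\le Mb,$$
whose cut-points divide $[0,1]$ into $K+1$ cells of length at least $1/M$. Such a function takes at most $M$ values and has oscillation at most $M^2b$.

For $2\le s\le p$, let $\mathcal F=\mathcal F(M,b,s)$ be the set of additive functions with $s$ *active* components in $\mathcal S(M,b)$ and all other components zero. The total number of cut-points satisfies $s\le K^\star\le Ms$. Centring constants are absorbed in the baseline. We set
$$\sigma=b\sqrt s,\qquad \vartheta=\sigma\wedge1,\qquad \varepsilon_n=\sqrt{s/n}.$$

### 2.2 Concordance

We use the C-index of Uno et al. (2011) at a horizon $\tau$, with the usual half credit for ties:
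$$\mathcal C(g)=\mathbb E\big[\tfrac12(1+\operatorname{sgn}D_g)\mid T<T',\ T\le\tau\big],\qquad \operatorname{sgn}0=0.$$
Let $\omega=\mathbb P(T\wedge T'\le\tau\mid X,X')$. Proportional hazards give
$$\mathbb P(T<T',\,T\le\tau\mid X,X')=\tfrac12\omega\{1+\tanh(D_{f^\star}/2)\}.$$
By symmetry between the two patients, the loss of concordance is
$$\mathcal E(g):=\mathcal C(f^\star)-\mathcal C(g)=\frac{\mathbb E\big[\omega\tanh(|D_{f^\star}|/2)(1-\operatorname{sgn}D_{f^\star}\operatorname{sgn}D_g)\big]}{2\,\mathbb E\omega}.\tag{1}$$

### 2.3 Estimation procedure

Binarize each feature into $\lceil nb^2\rceil$ intervals of equal length. Let $\mathcal N$ be the finite set of $g\in\mathcal F(2M,b,s)$ with cut-points on this grid and jumps in $n^{-1/2}\mathbb Z$. Define
$$\hat f\in\operatorname*{argmax}_{g\in\mathcal N}L(g),\qquad L(g)=\prod_{i:\,\Delta_i=1,\ Z_i\le\tau}\frac{e^{g(X_i)}}{\sum_{l:\,Z_l\ge Z_i}e^{g(X_l)}}.$$
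This exhaustive search serves to show that our lower bounds are attained. It uses $M$, $b$ and $s$, but not the baseline or the laws of $X$ and $C$.

## 3 Theoretical guarantees

**Assumption 1.** Each $X_j$ has a density between $1/M$ and $M$ on $[0,1]$ and is a continuous increasing function of $W_j$. Here $W\sim N(0,\Gamma)$, and $\Gamma$ is a correlation matrix with eigenvalues in $[1/M,M]$.

This covers independent features and, on the quantile scale, the Toeplitz design simulated by Bussy et al.

**Assumption 2.** $\mathbb P(T\le\tau)\ge1/M$, and $\mathbb P(C>\tau\mid X)\ge1/M$ almost surely.

### 3.1 Comparison inequality

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $f^\star\in\mathcal F$, and let $g$ be additive. Then*
$$\mathcal E(g)\lesssim\frac{\|g-f^\star\|}{\sqrt s}+\frac{\|g-f^\star\|^2}{b\sqrt s}.\tag{2}$$
*If the features are independent, then for every $\varepsilon>0$,*
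$$\mathcal E(g)\le3M\,Q_{f^\star}(\varepsilon)\Big(\varepsilon+\frac{8M\|g-f^\star\|^2}{\varepsilon}\Big).\tag{3}$$

The usual comparison is $\mathcal E(g)\lesssim\|g-f^\star\|$. For small errors, (2) gains a factor $\sqrt s$. It applies to every additive estimator, including the binacox. Whenever the squared error is of order $s\log(p+d)/n$, the first term of (2) is only $\sqrt{\log(p+d)/n}$.

### 3.2 Minimax rate

Fix the law of $X$. For a set $\mathcal H$ of scores, define
$$\mathcal R_n(\mathcal H)=\inf_{\hat g}\sup\mathbb E\,\mathcal E(\hat g).$$
The infimum is over all estimators, additive or not. The supremum is over $f^\star\in\mathcal H$ and all baselines and censoring laws satisfying Assumption 2.

**Assumption 3.** $n\min(b^2,1/s)\ge A_0\log(np)$, where $A_0=A_0(M)$ is sufficiently large.

**Theorem 2.** *(i) Under Assumptions 1 and 3,*
$$\mathcal R_n(\mathcal F)\asymp\frac1{\sqrt n}+\frac{\sqrt s}{nb},$$
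*and $\hat f$ attains this rate.*

*(ii) Let $X$ be uniform on $[0,1]^p$, $p\ge A_0s$ and $n\ge s\log(p/s)$. There is a constant $c_0>0$ such that, if $b\le c_0\sqrt{\log(p/s)/n}$, then $\mathcal R_n(\mathcal F)\asymp b\sqrt s$.*

Part (ii) shows that no method improves on $\sqrt{K^\star\log(p/K^\star)/n}$ when the jump sizes are unrestricted. Part (i) shows that the risk is much smaller once the jumps are detectable. It is of order $n^{-1/2}$ whenever $s\le nb^2$. This does not require a growing signal: for $b=s^{-1/2}$, the variance of $f^\star(X)$ is bounded and the rate is $n^{-1/2}+s/n$.

### 3.3 Local minimax rate

For $f\in\mathcal F$, let $\mathcal B_n(f)$ be the set of scores obtained by keeping the cut-points of $f$ and changing each jump by at most $n^{-1/2}$. Put
$$r_n(f)=\varepsilon_n\,\mathbb P\big(|f(X)-f(X')|\le\varepsilon_n\big).$$

**Theorem 3.** *Let Assumptions 1–3 hold, with independent features. Then $\mathbb E\,\mathcal E(\hat f)\lesssim r_n(f^\star)$ for every $f^\star\in\mathcal F$. If also $s\ge A_0\log n$, then*
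$$\mathcal R_n(\mathcal B_n(f))\asymp r_n(f)\qquad\text{for every }f\in\mathcal F.$$

Thus one estimator attains the local rate at every score. Knowing the active features, the cut-points and each jump to within $n^{-1/2}$ improves only the constant. The condition on $s$ makes it negligibly rare for two patients to share all their cells. Such pairs are tied under every score of $\mathcal B_n(f)$ and cause no loss.

## 4 Examples

**Points systems.** The first example shows how the rate varies among scores with the same cut-points and comparable jumps.

**Corollary 1.** *Under all the conditions of Theorem 3, fix the cut-points and the signs of the jumps. Draw their absolute values independently and uniformly from $\{b(1+l/q):0\le l\le q\}$, where $q\ge1$ is an integer, or from $[b,2b]$ if $q=\infty$. Then*
$$r_n(f)\gtrsim\frac1{q\sqrt n}+\frac{\sqrt s}{nb}\ \text{ for every draw},\qquad \mathbb E\,r_n(f)\lesssim\frac1{q\sqrt n}+\frac{\sqrt s}{nb}.$$

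For $b=1$, a typical score with continuously distributed jumps is learned at rate $\sqrt s/n$. Near a score that awards one or two points per item, the rate is $n^{-1/2}$. Every intermediate order occurs.

**A well-conditioned design with many ties.** Assumption 1 cannot be replaced by an eigenvalue condition alone.

**Proposition 1.** *Let $s$ be even and let Assumption 3 hold. There is a law of $X$ with uniform marginals such that*
$$\tfrac12\sum_j\|g_j\|^2\le\|g\|^2\le\tfrac32\sum_j\|g_j\|^2$$
*for every additive $g$, and yet $\mathcal R_n(\mathcal F)\gtrsim\sqrt{s/n}$.*

## 5 Conclusion

For detectable cut-points, the rate $\sqrt{K^\star\log p/n}$ for concordance can be improved to $n^{-1/2}+\sqrt{K^\star}/(nb)$, and no further. More cut-points enlarge the estimation error and make ties rarer, and the two effects cancel in the first term. We have not shown that the binacox, or any polynomial-time method, attains these rates. Extending Theorem 3 to correlated features also remains open.

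## Appendix A. Additional details

We use the following published results. In (F1) and (F2), $W$ is a centred Gaussian vector with correlation matrix $\Gamma$.

- **(F1)** (Guo and Zhang, 2022, Corollary 1.) $\operatorname{Var}\sum_j\phi_j(W_j)$ lies between $\lambda_{\min}(\Gamma)$ and $\lambda_{\max}(\Gamma)$ times $\sum_j\operatorname{Var}\phi_j(W_j)$.
- **(F2)** (Chen, Dafnis and Paouris, 2015.) If $\lambda_{\max}(\Gamma)\le M$ and $\phi_j\ge0$, then $\mathbb E\prod_j\phi_j(W_j)\le\prod_j(\mathbb E\phi_j(W_j)^M)^{1/M}$.
- **(F3)** (Alon and Yuster, 1995.) For i.i.d. real $\xi,\xi'$ and $t,\varepsilon>0$, $\mathbb P(|\xi-\xi'|\le t)\le(1+2t/\varepsilon)\,\mathbb P(|\xi-\xi'|\le\varepsilon)$.
- **(F4)** (Esseen, 1968.) A random vector $\xi\in\mathbb R^k$, $k\le2$, lies in any given translate of $[0,1]^k$ with probability at most $A\int_{[-1,1]^k}|\mathbb Ee^{it\cdot\xi}|\,dt$.
- **(F5)** (Kesten, 1969.) Suppose that each of $\nu$ independent variables gives mass at most $\alpha\le1/2$ to every closed interval of length $t$. Then their sum gives mass at most $A\alpha/\sqrt\nu$ to every such interval.

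By (F1), $\|f\|\asymp\sigma$ for $f\in\mathcal F$. Chebyshev's inequality gives $Q_f(A\sigma)\ge1/2$, so (F3) yields
$$Q_f(t)\gtrsim t/\sigma\qquad(0<t\le\sigma).\tag{4}$$
If all jumps are integer multiples of $u\le b$, then $Q_f(0)=Q_f(u/2)$, and hence
$$Q_f(t)\gtrsim(u+t)/\sigma\qquad(0\le t\le\sigma).\tag{5}$$
Finally, $\cos x\le1-2x^2/\pi^2$ on $[-\pi,\pi]$. Applying this to the difference of two independent copies of $\xi$ gives
$$|\mathbb Ee^{i\xi}|\le\exp(-2\operatorname{Var}\xi/\pi^2)\qquad\text{if }\operatorname{osc}\xi\le\pi.\tag{6}$$

**Lemma 1.** *Let $(\xi,\zeta)$ be a sum of independent pairs $(\xi_j,\zeta_j)$ with $\operatorname{osc}\xi_j\le a$ and $\operatorname{osc}\zeta_j\le a'$. Let $I,I'$ be intervals of lengths $a,a'$. Then $\mathbb P(\xi\in I)\lesssim a/\operatorname{sd}\xi$. If $\operatorname{Cov}(\xi,\zeta)=0$, then $\mathbb P(\xi\in I,\zeta\in I')\lesssim aa'/(\operatorname{sd}\xi\operatorname{sd}\zeta)$.*

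*Proof.* Apply (F4) to $\xi/a$ or to $(\xi/a,\zeta/a')$. Bound each factor of the characteristic function by (6), and integrate the resulting Gaussian function. ∎

**Lemma 2.** *Under Assumption 1, for each $R\ge1$ there are a random vector $G$ and a set $J=J(G)\subset\{1,\dots,p\}$ with the following properties.*

1. *$\mathbb P(j\notin J)\le R^{-2}$, and $\operatorname{Var}|J\cap H|\lesssim|H|$ for every index set $H$.*
2. *The features are independent given $G$.*
3. *For $j\in J$, each cell of each function in $\mathcal S(2M,b)$ contains $X_j$ with conditional probability at least $c_R$. Every linear combination $\phi$ of such functions satisfies $\operatorname{Var}(\phi(X_j)\mid G)\ge c_R\operatorname{Var}\phi(X_j)$. Here $c_R>0$ depends only on $R$ and $M$.*

*Proof.* Write $W=G+M^{-1/2}\xi$, with independent $G\sim N(0,\Gamma-I/M)$ and $\xi\sim N(0,I)$. Let $J=\{j:|G_j|\le R\}$. Property 2 is immediate. Property 1 follows from Chebyshev's inequality and (F1), since the correlation matrix of $G$ has eigenvalues at most $2M$.

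Put $a=1/(4M)$. When $X_j\in[a,1-a]$, the variable $W_j$ lies in a compact set depending only on $M$. For $j\in J$, the conditional density of $X_j$ is therefore bounded below on $[a,1-a]$. Each cell meets this interval in length at least $a$. Also $\phi$ is constant on $[0,2a]$ and on $(1-2a,1]$, so $\int_a^{1-a}(\phi-m)^2\ge\frac12\int_0^1(\phi-m)^2$ for every $m$. Property 3 follows. ∎

## Appendix B. Proof of Theorem 1

### B.1 Lemma

**Lemma 3.** *Let the features be independent, and let $f,h$ be additive. Suppose each $f_j$ takes at most $M$ values. Then for every $\varepsilon>0$,*
$$\mathbb E(|D_h|-|D_f|)_+\le6Q_f(\varepsilon)\big(\varepsilon+2M\|h\|^2/\varepsilon\big).$$

Thus an additive error cannot concentrate on the nearly tied pairs, however rare these are.

### B.2 Proof of Theorem 1

Write $f=f^\star$ and $h=g-f$. A pair contributes to (1) only if $|D_f|\le|D_h|$. Since $\mathbb E\omega\ge1/M$,
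$$\mathcal E(g)\le\frac M2\mathbb E\big[|D_f|\mathbf 1(|D_f|\le|D_h|)\big]\le\frac M2\mathbb E(|D_{2h}|-|D_f|)_+.\tag{7}$$
Lemma 3 gives (3).

For (2), split the features into sets $H_1,H_2$, each containing at least $\lfloor s/2\rfloor$ active ones. Write $D_h=D_1+D_2$ accordingly. Then
$$|D_f|\mathbf 1(|D_f|\le|D_h|)\le\sum_{k=1}^22|D_k|\mathbf 1(|D_f|\le2|D_k|).$$
Take $R=2$ in Lemma 2. By Chebyshev's inequality, $J$ contains half of the active features of $H_2$, except with probability $O(1/s)$. When it does, condition on $G$, $X'$ and $(X_j)_{j\in H_1}$. This fixes $D_1$ and leaves $D_f$ with variance $\gtrsim\sigma^2$. By Lemma 1, the conditional probability that $|D_f|\le2|D_1|$ is $\lesssim(b+|D_1|)/\sigma$. Using Cauchy–Schwarz on the exceptional event, we obtain
$$\mathbb E\big[|D_1|\mathbf 1(|D_f|\le2|D_1|)\big]\lesssim\frac{(\mathbb ED_1^2)^{1/2}}{\sqrt s}+\frac{\mathbb ED_1^2}{\sigma}.$$
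By (F1), $\mathbb ED_1^2\lesssim\|h\|^2$. The same argument applies to $D_2$. ∎

### B.3 Proof of Lemma 3

Centre each $h_j$. For any $g$, put $\Phi_g(t)=\mathbb E\cos(tD_g)=|\mathbb Ee^{itg(X)}|^2\ge0$. We have
$$(|y|-|x|)_+=\tfrac12|x+y|+\tfrac12|x-y|-|x|,\qquad |x|=\frac1\pi\int_{\mathbb R}\frac{1-\cos tx}{t^2}\,dt.$$
Consequently,
$$\mathbb E(|D_h|-|D_f|)_+=\frac1\pi\int_{\mathbb R}\frac{I(t)}{t^2}\,dt,\qquad I=\Phi_f-\tfrac12\Phi_{f+h}-\tfrac12\Phi_{f-h}.$$
Nonnegativity gives both $I\le\Phi_f$ and $I\le\Phi_f-(\Phi_{f+h}\Phi_{f-h})^{1/2}$.

Set $\varphi_j=\mathbb Ee^{itf_j}$, $\alpha_j=\mathbb E[e^{itf_j}\cos th_j]$ and $\beta_j=\mathbb E[e^{itf_j}\sin th_j]$. Then $\mathbb Ee^{it(f_j\pm h_j)}=\alpha_j\pm i\beta_j$, so by independence
$$(\Phi_{f+h}\Phi_{f-h})^{1/2}=\prod_j|\alpha_j^2+\beta_j^2|.$$
Since $|\alpha_j-\varphi_j|\le t^2\|h_j\|^2/2$ and $|\beta_j|^2\le t^2\|h_j\|^2$,
$$|\alpha_j^2+\beta_j^2|\ge\big(|\varphi_j|^2-2t^2\|h_j\|^2\big)_+.$$
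For $0\le y_j\le x_j$, telescoping gives $\prod x_j-\prod y_j\le\sum_j(x_j-y_j)\prod_{k\ne j}x_k$. Therefore
$$I(t)\le2t^2\sum_j\|h_j\|^2\,\Phi_{f-f_j}(t).$$
Use this bound for $|t|\le1/\varepsilon$, where $1\le2/(1+\varepsilon^2t^2)$. Use $I\le\Phi_f$ for $|t|>1/\varepsilon$, where $t^{-2}\le2\varepsilon^2/(1+\varepsilon^2t^2)$. As $\int\cos(tx)(1+\varepsilon^2t^2)^{-1}dt=(\pi/\varepsilon)e^{-|x|/\varepsilon}$, we get
$$\mathbb E(|D_h|-|D_f|)_+\le\frac4\varepsilon\sum_j\|h_j\|^2\,\mathbb Ee^{-|D_{f-f_j}|/\varepsilon}+2\varepsilon\,\mathbb Ee^{-|D_f|/\varepsilon}.$$
The event $\{D_{f_j}=0\}$ has probability at least $1/M$ and is independent of $D_{f-f_j}$. Hence $\mathbb Ee^{-|D_{f-f_j}|/\varepsilon}\le M\,\mathbb Ee^{-|D_f|/\varepsilon}$. Finally, (F3) gives
$$\mathbb Ee^{-|D_f|/\varepsilon}=\int_0^\infty e^{-u}Q_f(u\varepsilon)\,du\le3Q_f(\varepsilon).\qquad∎$$

## Appendix C. Proof of the upper bounds in Theorems 2 and 3

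### C.1 Preliminary results

Write $f=f^\star$. By (7) and $\mathcal E\le1$, every score satisfies $\mathcal E(g)\lesssim\vartheta$. This is the upper bound in Theorem 2(ii). From now on, Assumptions 1–3 are in force.

**A distance that discounts rescaling.** For $g\in\mathcal N$, define
$$\rho^2(g)=\min_{\delta\in\mathbb R}\Big\{\sum_j\|g_j-(1+\delta)f_j\|^2+\vartheta^2\delta^2\Big\},\qquad\bar\rho=\rho\wedge1.$$

**Risk strata.** Partition $\mathbb R$ into intervals, called strata, of length $w=16M^3\vartheta$. Let $\kappa$ be the stratum containing $f(X)$. We can choose the partition and a set $\mathcal K$ of strata such that:

- (a) $|\mathcal K|\lesssim\sigma/w$, and $p_k:=\mathbb P(\kappa=k)\gtrsim s^{-1/2}$ for $k\in\mathcal K$;
- (b) $\Lambda_0(\tau)e^y\gtrsim1$ for every $y$ in these strata;
- (c) the event $\mathcal I$, that $\kappa\in\mathcal K$ and $f(X)$ is more than $M^2b$ from both ends of its stratum, has probability at least $1/(2M)$.

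Indeed, put $a=1/(8M)$. Since $\mathbb P(T\le\tau\mid X)\le\Lambda_0(\tau)e^{f(X)}$, the event $\{\Lambda_0(\tau)e^{f(X)}\ge a\}$ has probability at least $7a$. By Chebyshev's inequality, $O(\sigma/w)$ strata carry all but $a$ of the mass. Among these, the strata of mass below $cw/\sigma$ have total mass at most $a$, and $w/\sigma\ge s^{-1/2}$. Since $b\le\vartheta$, averaging over translations gives a partition for which the margins in (c) have mass at most $a$. This leaves probability at least $4a$.

Let $\boldsymbol\kappa$ list the strata of the $n$ patients. Let $\Omega$ be the event that each $k\in\mathcal K$ contains at least $np_k/2$ patients. As $np_k\gtrsim\sqrt n$, Chernoff's bound gives $\mathbb P(\Omega^c)\lesssim1/n$.

**Counting processes.** Put $N_i(t)=\mathbf 1(Z_i\le t,\Delta_i=1)$ and $Y_i(t)=\mathbf 1(Z_i\ge t)$. With all features revealed at time zero, $N_i$ has intensity $Y_ie^{f(X_i)}\lambda_0$. Write $\pi_i^g=Y_ie^{g(X_i)}/\sum_lY_le^{g(X_l)}$, with $0/0=0$.

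### C.2 Lemmas

The first lemma shows that an error other than a rescaling is visible within the strata.

**Lemma 4.** *For $g\in\mathcal N$, $h=g-f$ and every real function $m$ on the strata,*
$$\Psi(h):=\mathbb E\big[\mathbf 1(\kappa\in\mathcal K)\{(h(X)-m(\kappa))^2\wedge1\}\big]\gtrsim\bar\rho^2(g).$$

**Lemma 5.** *There is $c_1>0$ such that, on $\Omega$ and for every $g\in\mathcal N$,*
$$\mathbb E\big[(L(g)/L(f))^{1/4}\mid\boldsymbol\kappa\big]\le\exp(-2c_1n\bar\rho^2(g)).$$

**Lemma 6.** *We have $\log|\mathcal N|\lesssim s\log(np)$ and $\sum_{g\in\mathcal N}\exp(-c_1n\bar\rho^2(g))\le e^{As}$.*

**Lemma 7.** *There is a random variable $U\ge\log(L(f)/L(\hat f))$ with $\mathbb E[U\mid\boldsymbol\kappa]\ge0$, $\mathbb EU\lesssim s$ and $\operatorname{Var}U\lesssim n$.*

### C.3 Proof of the upper bounds

Bound the term for $\hat f$ by the sum over $\mathcal N$. On $\Omega$, Lemmas 5–7 give
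$$\mathbb E\big[\exp\{c_1n\bar\rho^2(\hat f)-U/4\}\mid\boldsymbol\kappa\big]\le e^{As}.$$
Jensen's inequality, integration over $\Omega$ and $\mathbb P(\Omega^c)\lesssim1/n$ yield
$$\mathbb E\bar\rho^2(\hat f)\lesssim\varepsilon_n^2.\tag{8}$$
We also claim that
$$\vartheta\,\mathbb P(\rho(\hat f)>\vartheta/2)\lesssim\varepsilon_n^2/\sigma.\tag{9}$$
If $\sigma\le1$, this follows from (8) and Markov's inequality. If $\sigma>1$, Lemma 5 and a union bound give
$$\mathbb P(\rho(\hat f)>1/2)\le\mathbb P(\Omega^c)+\mathbb P(U>c_1n)+|\mathcal N|e^{-c_1n/4}.$$
By Chebyshev's inequality and Assumption 3, this is $\lesssim1/n\le\varepsilon_n^2/\sigma$.

Suppose $\rho(\hat f)\le\vartheta/2$. The minimizing $\delta$ then satisfies $|\delta|\le1/2$. The score $g=\hat f/(1+\delta)$ has the same concordance as $\hat f$, and $\|g-f\|\lesssim\bar\rho(\hat f)$ by (F1). On the complementary event we use $\mathcal E(\hat f)\lesssim\vartheta$. Thus (2), (8) and (9) give
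$$\mathbb E\,\mathcal E(\hat f)\lesssim\frac{\varepsilon_n}{\sqrt s}+\frac{\varepsilon_n^2}\sigma=\frac1{\sqrt n}+\frac{\sqrt s}{nb}.$$
For independent features, use (3) with $\varepsilon=\varepsilon_n$ instead. Since $\varepsilon_n^2/\sigma\lesssim r_n(f)$ by (4), we obtain $\mathbb E\,\mathcal E(\hat f)\lesssim r_n(f)$.

It remains to bound the risk over $\mathcal B_n(f)$. This set lies in $\mathcal F(2M,b,s)$, so by the preceding bound with $2M$ in place of $M$ it suffices to show $r_n(\tilde f)\lesssim r_n(f)$ for $\tilde f\in\mathcal B_n(f)$. Put $h=f-\tilde f$, so that $\|h\|\lesssim\varepsilon_n$. Lemma 3 for $\tilde f$ and Markov's inequality give, for a large constant $A$,
$$\mathbb P(|D_{\tilde f}|\le\varepsilon_n,\ |D_h|>A\varepsilon_n)\le\tfrac12Q_{\tilde f}(\varepsilon_n).$$
Hence $Q_{\tilde f}(\varepsilon_n)\le2Q_f((A+1)\varepsilon_n)\lesssim Q_f(\varepsilon_n)$, by (F3). ∎

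### C.4 Proofs of the lemmas

#### Proof of Lemma 4

*Step 1: reduction to independent features.* Take $R^2=32M$ in Lemma 2. Let $\mathcal G$ be generated by $G$ and the features outside $J$. Consider the quadratic form $q(\alpha,\delta)=\sum_j\|\alpha h_j-\delta f_j\|^2$ on $\mathbb R^2$, and let $q_J,q_{J^c}$ be its partial sums. In a basis that is orthonormal for $q$ modulo its kernel, the expected trace of $q_{J^c}$ is at most $2/R^2$. Hence $q_J\ge q/2$ with probability at least $1-1/(8M)$. By (c), $\mathbb P(\mathcal I\mid\mathcal G)\ge1/(4M)$ with probability at least $1/(4M)$.

Both properties hold with probability at least $1/(8M)$. Fix such an outcome. In the rest of the proof, all probabilities, variances and values of $\Psi$ are conditional on $\mathcal G$, and $j$ ranges over $J$. Lemma 2 gives $\operatorname{Var}(\alpha h-\delta f)\gtrsim q(\alpha,\delta)$, and in particular $\operatorname{Var}f\gtrsim\sigma^2$. It suffices to find $\delta$ such that
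$$\Psi(h)\gtrsim\{\operatorname{Var}(h-\delta f)+\vartheta^2\delta^2\}\wedge1.\tag{10}$$

Let $B_j$ be the cell of $f_j$ containing $X_j$, with a single cell if $f_j=0$. The $B_j$ are independent, take each value with probability $\gtrsim1$, and determine $\kappa$. Changing one coordinate of a configuration in $\mathcal I$ does not change $\kappa$. Therefore
$$\mathbb P(\kappa\in\mathcal K,\ B_j=l)\ge\mathbb P(B_j=l)\,\mathbb P(\mathcal I)\gtrsim1\quad\text{for all }j,l.\tag{11}$$
Write $h=v+r$, where $v=\mathbb E[h\mid B]=\text{const}+\sum_jv_j(B_j)$.

*Step 2: variation within cells.* Let $V=\operatorname{Var}(h\mid B)=\sum_j\operatorname{Var}(h_j\mid B_j)$. Then $V\lesssim\operatorname{Var}r$ everywhere, and (11) gives $\mathbb E[\mathbf 1(\kappa\in\mathcal K)V]\gtrsim\operatorname{Var}r$. For a small constant $t$, the inequality $1-\cos tx\le2(x^2\wedge1)$ and (6) give
$$\mathbb E[(h-m(\kappa))^2\wedge1\mid B]\ge\tfrac12\big(1-|\mathbb E[e^{ith}\mid B]|\big)\gtrsim V\wedge1\gtrsim\frac V{1\vee\operatorname{Var}r}.$$
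It follows that
$$\Psi(h)\gtrsim\operatorname{Var}r\wedge1,\qquad\Psi(v)\le2\Psi(h)+2(\operatorname{Var}r\wedge1)\lesssim\Psi(h).\tag{12}$$

*Step 3: one coordinate.* Let $\eta=\max_j\operatorname{osc}v_j\lesssim1$, attained at $j$. With probability at least $\mathbb P(\mathcal I)$, the other coordinates extend to a configuration in $\mathcal I$. All values of $B_j$ then give the same $\kappa\in\mathcal K$, and one of them gives $|v-m(\kappa)|\ge\eta/2$. Thus $\Psi(v)\gtrsim\eta^2$.

*Step 4: many coordinates.* Set
$$\delta=\frac{\operatorname{Cov}(v,f)}{\operatorname{Var}f},\qquad u=v-\delta f,\qquad\varsigma=\operatorname{sd}u+|\delta|w.$$
Since $\operatorname{Var}v\le s\eta^2$, we have $|\delta|\lesssim\eta/b$. So $|\delta|M^2b$ and every $\operatorname{osc}u_j$ are at most $A_1\eta$, for a constant $A_1$. We show that $\Psi(v)\gtrsim\varsigma^2\wedge1$.

Let $\gamma\le1/4$ be a small constant, chosen below. If $\gamma\varsigma\le A_1\eta$, Step 3 suffices. Otherwise consider the event $F=\{\kappa\in\mathcal K,\ |v-m(\kappa)|\le\gamma\varsigma\}$.

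Suppose first that $\operatorname{sd}u\ge\sqrt\gamma\,\varsigma$. Cover each stratum by at most $2w/a$ intervals of length $a=w\wedge(\gamma\varsigma/|\delta|)\ge M^2b$. When $f$ lies in one of them, $F$ confines $u$ to an interval of length $3\gamma\varsigma$. As $\operatorname{Cov}(f,u)=0$, Lemma 1 and (a) give
$$\mathbb P(F)\lesssim\frac\sigma w\cdot\frac wa\cdot\frac{a\gamma\varsigma}{\sigma\operatorname{sd}u}\le\sqrt\gamma.$$

Suppose next that $\operatorname{sd}u<\sqrt\gamma\,\varsigma$, so that $|\delta|w\ge\varsigma/2$. We have $|u-\mathbb Eu|\le\gamma^{1/4}\varsigma$ except with probability $\sqrt\gamma$. When this holds, $F$ confines $f$, within each stratum, to an interval of length $4\gamma^{1/4}\varsigma/|\delta|$. This length lies between $M^2b$ and $8\gamma^{1/4}w$. Lemma 1 and (a) give $\mathbb P(F)\lesssim\gamma^{1/4}$.

Choose $\gamma$ so that $\mathbb P(F)\le1/(8M)$ in both cases. Since $\mathbb P(\kappa\in\mathcal K)\ge1/(4M)$, we obtain $\Psi(v)\gtrsim\varsigma^2\wedge1$. Finally, $\operatorname{Var}(h-\delta f)=\operatorname{Var}r+\operatorname{Var}u$ and $w\ge\vartheta$. Together with (12), this proves (10). ∎

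#### Proof of Lemma 5

Let $H_i=(\pi_i^g/\pi_i^f)^{1/2}$ while $Y_i=1$, and $H_i=1$ otherwise. Since $\sum_iY_ie^{f(X_i)}(H_i^2-1)=0$, the stochastic exponential with jump multipliers $H_i$ equals $(L(g)/L(f))^{1/2}e^\Xi$ at time $\tau$, where
$$\Xi=\frac12\sum_i\int_0^\tau(H_i-1)^2Y_ie^{f(X_i)}\,d\Lambda_0.$$
It is a nonnegative local martingale, so its mean given the features is at most one. By Cauchy–Schwarz, the expectation in the lemma is at most $\mathbb E[e^{-\Xi}\mid\boldsymbol\kappa]^{1/2}$.

Pair the patients within each stratum $k\in\mathcal K$, using only $\boldsymbol\kappa$. On $\Omega$ this gives at least $np_k/6$ disjoint pairs. For a pair $(i,l)$, put $x=h(X_i)-h(X_l)$, where $h=g-f$. While both patients are at risk, $H_i/H_l=e^{x/2}$, and so
$$(H_i-1)^2+(H_l-1)^2\gtrsim x^2\wedge1.$$
By (b), there is $t_{il}\le\tau$ at which $(e^{f(X_i)}\wedge e^{f(X_l)})\Lambda_0(t_{il})$ equals a fixed small constant. Hence
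$$\Xi\ge c\sum_{(i,l)}\{(h(X_i)-h(X_l))^2\wedge1\}\,\mathbf 1(Z_i\wedge Z_l\ge t_{il}).$$
By Assumption 2 and $w\lesssim1$, each indicator has mean $\gtrsim1$ given the features. Given $\boldsymbol\kappa$, the summands are independent and lie in $[0,1]$. A summand from stratum $k$ has mean $\gtrsim\gamma_k$, where
$$\gamma_k=\inf_{m\in\mathbb R}\mathbb E[(h(X)-m)^2\wedge1\mid\kappa=k].$$
Thus $\mathbb E[e^{-\Xi}\mid\boldsymbol\kappa]\le\exp(-cn\sum_{k\in\mathcal K}p_k\gamma_k)$, and Lemma 4 completes the proof. ∎

#### Proof of Lemma 6

We first compare two functions $\phi,\phi'\in\mathcal S(2M,b)\cup\{0\}$ of one feature. If $\|\phi-\phi'\|\le cb$ for a small constant $c$, we claim that they have equally many cut-points, and that
$$\sum_k\{b^2|\mu_k-\mu_k'|+(a_k-a_k')^2\}\lesssim\|\phi-\phi'\|^2.\tag{13}$$
Let $\mu$ be a cut-point of either function. Let $t$ be its distance to the cut-points of the other, capped at $1/(2M)$. If $t>0$, then $\phi-\phi'$ is constant on $(\mu-t,\mu)$ and on $(\mu,\mu+t)$, with values at least $b/(2M)$ apart. So $tb^2\lesssim\|\phi-\phi'\|^2$. For small $c$ this forces $t<1/(8M)$, which matches the cut-points bijectively. Corresponding cells overlap in length at least $1/(4M)$. On each overlap, the centred difference is therefore a constant of size $\lesssim\|\phi-\phi'\|$. This bounds the differences of the jumps and proves (13).

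Each component of $g\in\mathcal N$ has at most $n^A$ possible values, so $\log|\mathcal N|\lesssim s\log(np)$. Assumption 3 reads $n\vartheta^2\ge A_0s\log(np)$. The terms with $\rho(g)>\vartheta/2$ therefore sum to at most one.

For any other $g$, round the minimizing $\delta$ towards zero to a multiple of $1/(\sigma\sqrt n)$. Then $|\delta|\le1/2$, and the expression defining $\rho^2$ is at most $2\rho^2(g)+A/n$. The remaining terms thus sum to at most
$$A\sum_\delta e^{-cn\vartheta^2\delta^2}\prod_{j=1}^p\ \sum_{g_j}e^{-cn\|g_j-(1+\delta)f_j\|^2}.$$
In each inner sum, the terms at distance more than $cb$ contribute at most $n^Ae^{-cnb^2}\le1/p$. By (13) and the choice of the two grids, the other terms contribute at most $A$ if $j$ is active, and exactly one if not. The product is thus at most $e^{As}$. Finally, $\sum_\delta e^{-cn\vartheta^2\delta^2}\lesssim\sigma/\vartheta\le\sqrt s$. ∎

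#### Proof of Lemma 7

Round the cut-points and jumps of $f$ to obtain $g_0\in\mathcal N$. Let $h$ be $g_0-f$ with its components centred. At most $s$ components are nonzero, and they satisfy $|h_j|\lesssim1$ and $\|h_j\|^2\lesssim1/n$. By (F2),
$$\mathbb Ee^{th(X)}\le e^{As/n}\qquad(|t|\le2).\tag{14}$$
Since $L(\hat f)\ge L(g_0)$ and $\log x\le x-1$, we may take
$$U=\sum_i\int_0^\tau\Big\{-h(X_i)+\sum_l\pi_l^f(e^{h(X_l)}-1)\Big\}dN_i.$$
Its compensator is $\bar U=\sum_i\psi(h(X_i))\xi_i$, where $\psi(x)=e^x-1-x\ge0$ and $\xi_i=e^{f(X_i)}\Lambda_0(Z_i\wedge\tau)$. Thus $\mathbb E[U\mid\boldsymbol\kappa]\ge0$.

Given $X_i$, the variable $\xi_i$ is dominated by a standard exponential. By (14), $\mathbb EU=\mathbb E\bar U\le n(e^{As/n}-1)\lesssim s$. The i.i.d. sum $\bar U$ has variance $\lesssim n$. The martingale isometry and Jensen's inequality for the weights $\pi_l^f$ give
$$\mathbb E(U-\bar U)^2\le2n\,\mathbb E[h(X)^2+(e^{h(X)}-1)^2]\lesssim n.\qquad∎$$

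## Appendix D. Proof of the lower bounds

### D.1 Preliminary results

We use uncensored submodels with hazards constant in time. The hazards carry a common factor $\lambda$, large enough that $\mathbb P(T\le\tau\mid X)\ge1/2$ throughout the submodel. Assumption 2 then holds, and (1) gives
$$\mathcal E(g)\ge\tfrac14\mathbb E\big[\tanh(|D_{f^\star}|/2)(1-\operatorname{sgn}D_{f^\star}\operatorname{sgn}D_g)\big].\tag{15}$$
For $f\in\mathcal F$, let $\chi(x)\in\{0,1\}^{K^\star}$ list the indicators $\mathbf 1(x_j>\mu_{j,k})$ of its cut-points. Then $\nu=|\chi(X)-\chi(X')|^2$ counts the cut-points separating two patients.

**Lemma 8.** *Let $K^\star\le n$, and let $X$ have any law with $\operatorname{Var}(z\cdot\chi(X))\le M^2|z|^2$ for all $z$. Then*
$$\mathcal R_n(\mathcal B_n(f))\gtrsim\mathbb E\Big[\sqrt{\nu/n}\ \mathbf 1\big(|D_f|\le\tfrac18\sqrt{\nu/n}\big)\Big].$$

Assumption 1 implies the variance condition, by (F1).

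### D.2 Proofs of the theorems and examples

**Theorem 3.** Each active feature independently contributes at least one to $\nu$ with probability $\gtrsim1$. Hence $\mathbb P(\nu<cs)\le e^{-cs}$, and Lemma 8 gives
$$\mathcal R_n(\mathcal B_n(f))\gtrsim\varepsilon_n\{Q_f(c\varepsilon_n)-e^{-cs}\}.$$
By (F3) and (4), $Q_f(c\varepsilon_n)\gtrsim Q_f(\varepsilon_n)\gtrsim n^{-1/2}$. The exponential term is negligible for $s\ge A_0\log n$. ∎

**Theorem 2(i).** Take the checklist $f(x)=b\sum_{j\le s}\mathbf 1(x_j>1/2)$, for which $\mathcal B_n(f)\subset\mathcal F$. We have $\mathbb E\nu\gtrsim s$. Applying (F1) to $\operatorname{Var}(\nu\mid X')$ and to $\operatorname{Var}\mathbb E[\nu\mid X']$ gives $\operatorname{Var}\nu\lesssim s$. So $\mathbb P(\nu<cs)\lesssim1/s$. Lemma 8 and (5) yield
$$\mathcal R_n(\mathcal F)\gtrsim\varepsilon_n\Big(c\,\frac{b+\varepsilon_n}{b\sqrt s}-\frac As\Big).$$
This is the claim when $s$ exceeds a constant. For smaller $s\ge2$, each value of $\chi(X)$ has probability $\gtrsim1$ under Assumption 1. Hence $\mathbb P(D_f=0,\nu=2)\gtrsim1$, and Lemma 8 gives $\mathcal R_n(\mathcal F)\gtrsim n^{-1/2}$. In this case $n^{-1/2}\gtrsim\sqrt s/(nb)$. ∎

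**Theorem 2(ii).** Form $s$ disjoint blocks of $\ell=\lfloor p/s\rfloor$ features. In each block, independently choose one feature and one sign uniformly. This gives $\theta\in\{0,\pm1\}^p$. Let $P_\theta$ be the law of the sample with hazard $\lambda e^{f_\theta}$, where
$$f_\theta(x)=b\sum_j\theta_j\{\mathbf 1(x_j>1/2)-1/2\}.$$
Here $\sigma\le c_0\le1$, and
$$\mathrm{KL}(P_\theta,P_0)=n\{\cosh(b/2)^s-1\}\le n\sigma^2\le c_0^2s\log(p/s).$$
Put $S_j=\mathbf 1(X_j>1/2)-\mathbf 1(X_j'>1/2)$ and $D=b\,\theta\cdot S$. Then $\mathbb ED^2=\sigma^2/2$ and $\mathbb ED^4\le3\sigma^4/4$. Hölder's inequality gives $\mathbb E|D|\ge0.4\sigma$ and $\mathbb E|D|^3\le\sigma^3$.

For an estimator $\hat g$, let $z_j=\mathbb E[S_j\operatorname{sgn}D_{\hat g}\mid\hat g]$. Bessel's inequality gives $|z|\le1$. By (15) and $\tanh x\ge x-x^3/3$,
$$\mathcal E(\hat g)\ge\tfrac18(0.4\sigma-b\,\theta\cdot z)-\sigma^3.$$
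The set $H=\{j:|z_j|>0.1/\sqrt s\}$ has at most $100s$ elements. Let $V$ be the number of active features in $H$, so that $\theta\cdot z\le0.1\sqrt s+\sqrt V$. If the sample is drawn from $P_0$ independently of $\theta$, independence across blocks gives $\mathbb E\,\ell^{V/2}\le\exp(100s/\sqrt\ell)$. Under the actual joint law, the variational formula for relative entropy therefore gives
$$\tfrac12\log\ell\cdot\mathbb EV\le c_0^2s\log(p/s)+100s/\sqrt\ell.$$
For small $c_0$ and large $A_0$, this implies $\mathbb EV\le0.01s$, and so $\mathbb E[\theta\cdot z]\le0.2\sqrt s$. The Bayes risk is at least $\sigma/40-\sigma^3\gtrsim\sigma$. ∎

**Corollary 1.** The lower bound follows from (5) with $u=b/q$, or from (4) if $q=\infty$. Each jump gives mass at most $\alpha=1/q+2\varepsilon_n/b$ to any interval of length $2\varepsilon_n$. Given $X,X'$, the variable $D_f$ is a signed sum of $\nu$ independent jumps. If $\alpha\le1/2$, then (F5) gives
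$$\mathbb EQ_f(\varepsilon_n)\lesssim\alpha/\sqrt s+e^{-cs}\lesssim\alpha/\sqrt s,$$
because $\alpha/\sqrt s\ge n^{-1/2}$. If $\alpha>1/2$, Lemma 1 gives $Q_f(\varepsilon_n)\lesssim(b+\varepsilon_n)/\sigma\lesssim\alpha/\sqrt s$. Multiply by $\varepsilon_n$. ∎

**Proposition 1.** Start from independent uniform features. With probability $1/2$, replace $X_{2j}$ by $1-X_{2j-1}$ simultaneously for all $j\le s/2$. An additive $g$ has the same mean under both components of this mixture. Its variance is $\sum_j\|g_j\|^2$ under the first, and at most twice that under the second. This gives the norm equivalence, and hence the variance condition of Lemma 8.

The checklist above is almost surely constant under the second component. With probability $1/4$, both patients come from that component. Then $D_f=0$, and $\nu/2$ is binomial with parameters $s/2$ and $1/2$. Lemma 8 gives $\mathcal R_n(\mathcal F)\gtrsim\sqrt{s/n}$. ∎

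### D.3 Proof of Lemma 8

For $\max_k|z_k|\le n^{-1/2}$, let $P_z$ be the law of the sample with hazard $\lambda\exp\{f+z\cdot(\chi-\mathbb E\chi)\}$. Its score is $f+z\cdot\chi\in\mathcal B_n(f)$. Two exponential laws with log hazard ratio $x$ have Hellinger affinity $1/\cosh(x/2)\ge1-x^2/8$. The affinity of $P_z$ and $P_{z+y}$ is therefore at least $1-nM^2|y|^2/8$, and
$$\mathrm{TV}(P_z,P_{z+y})\le M\sqrt n\,|y|/2.\tag{16}$$

Let the $\sqrt n\,z_k$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$, the prior familiar from the van Trees inequality (Gill and Levit, 1995). Let $\Pi$ be the density of $z$. Its square root is Lipschitz, so
$$\int\big(\sqrt{\Pi(z+y)}-\sqrt{\Pi(z)}\big)^2dz\le\int(y\cdot\nabla\sqrt\Pi)^2dz=\frac{\pi^2}4n|y|^2.\tag{17}$$

Fix a pair $(x,x')$, and put $S=\chi(x)-\chi(x')$ and $\eta=\sqrt{\nu/n}$. Suppose that $\nu\ge1$ and $|f(x)-f(x')|\le\eta/8$. Under $P_z$, the gap between their scores is
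$$D(z)=f(x)-f(x')+z\cdot S.$$
The variable $z\cdot S/\eta$ has a symmetric log-concave density, variance $1/3-2/\pi^2>1/8$, and fourth moment at most $3$. By the Paley–Zygmund and Chebyshev inequalities, it lies in $[1/4,40]$ with probability bounded below. Its density decreases on $\mathbb R_+$, so it is at least an absolute constant $a>0$ on $[-1/4,1/4]$.

Let $t\le1/16$ be a small constant. Define
$$H=\{z:-2t\eta\le D(z)\le-t\eta\},\qquad y=3t\eta S/\nu.$$
The prior mass of $H$ is at least $at$. For $z\in H$ we have $D(z+y)\ge t\eta$, while $|y|^2=9t^2/n$. By (17), the set $\{z:\Pi(z+y)<\Pi(z)/4\}$ has prior mass at most $90t^2$. Choose $t\le\min\{a/180,1/(3M)\}$. Then
$$\int_H\Pi(z)\wedge\Pi(z+y)\,dz\ge at/8,$$
and the distance in (16) is at most $1/2$.

For any estimator $\hat g$, let
$$\ell(z)=\tanh(|D(z)|/2)\ \mathbb E_z\big[1-\operatorname{sgn}D(z)\operatorname{sgn}(\hat g(x)-\hat g(x'))\big].$$
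If $z\in H$ and both $z$ and $z+y$ lie in the support of $\Pi$, their gaps have opposite signs. Hence
$$\ell(z)+\ell(z+y)\ge\tanh(t\eta/2)\{2-2\,\mathrm{TV}(P_z,P_{z+y})\}\gtrsim\eta.$$
Since $H$ and $H+y$ are disjoint, $\int\ell\,\Pi\gtrsim\eta$. Integrating over $(x,x')$ and applying (15) bounds the Bayes risk below as claimed. ∎
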